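\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Ent}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\varkappa}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\sg}{\operatorname{sg}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Exponential bounds on the accuracy of classification for individual classes and marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider binary classification with a given marginal distribution $\mu$, margin exponent $\alpha$, and a Bayes rule in a given class $\F$. Let the metric entropy of $\F$ in $L_1(\mu)$ be of order $\eps^{-\rho}$, $\rho<1$, and let its bracketing entropy be $O(\eps^{-\rho/\theta})$, $0<\theta\le1$. We determine how far the exponential bounds of Kerkyacharian, Tsybakov, Temlyakov, Picard and Koltchinskii can be improved for an individual pair $(\F,\mu)$. The order $n\lambda^{(2+\alpha)/(1+\alpha)}$ of the exponent can never be improved. The critical level $n^{-a}$, above which the bounds hold, can be: the possible values of $a$ are exactly
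$$
\frac{1+\alpha}{2+\alpha(1+\rho)}\le a\le
\min\Big\{\frac{\theta+\alpha}{2\theta+\alpha(1+\rho)},\ \frac{1+\alpha}{2+\alpha}\Big\}.
$$
Thus the known bounds are exact for every class and every marginal when the two entropies have the same order. In contrast to regression, metric entropy alone does not determine the rate. For each $\theta<1$ we also construct a class on which empirical risk minimization loses a power of $n$, over any sieve and with any penalty that does not depend on the labels. We show that the loss in this example is the largest possible.
\end{abstract}

{\footnotesize {\bf AMS classification:} 62H30, 62C20, 62G20, 68T10}

{\footnotesize {\bf Key words and phrases:} classification, accuracy confidence function, margin condition, bracketing entropy, minimax lower bound, empirical risk minimization}

\section{Introduction}

Let $(\X,\mathcal A,\mu)$ be a probability space. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\X\times\{0,1\}$ with law $P$, where $X$ has law $\mu$. Put
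$$
\eta_P(x)=P(Y=1|X=x),\qquad h_P=|2\eta_P-1|,\qquad f_P^*=I_{\{\eta_P\ge1/2\}}.
$$
A {\it rule} is a measurable map $f:\X\to\{0,1\}$. Its risk is $R(f)=P(f(X)\ne Y)$, and its empirical risk is $R_n(f)=n^{-1}\sum_iI_{\{f(X_i)\ne Y_i\}}$. The Bayes rule $f_P^*$ minimizes $R$, and the {\it excess risk} of $f$ is
$$
\Ex_P(f)=R(f)-R(f_P^*)=\int h_P|f-f_P^*|\,d\mu .
$$
A {\it classifier} $\hat f_n$ is a rule that depends on the sample. Throughout, $0<\alpha<\infty$ and $C_M\ge1$ are fixed, and
$$
\ka=\frac{1+\alpha}{\alpha},\qquad p=\frac{2+\alpha}{1+\alpha}=2-\frac1\ka .
$$

{\bf Margin condition.} {\it The function $h=h_P$ satisfies}
\begin{equation}\label{margin}
\mu(h\le x)\le C_Mx^\alpha,\qquad\forall x\ge0 .
\end{equation}

For a class of rules $\F$, let $\M=\M(\F,\mu)$ consist of all $P$ with marginal $\mu$ that satisfy (\ref{margin}) and have $f_P^*\in\F$. Following Kerkyacharian {\it et al.} \cite{KTTPK}, we study the minimax accuracy confidence function
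$$
AC_n(\M,\lambda)=\inf_{\hat f_n}\sup_{P\in\M}\PP\{\Ex_P(\hat f_n)\ge\lambda\}.
$$
We say that $\M$ has {\it critical level} $\lambda_n$ if, for some positive constants $c,C,\lambda_0$ and all $n$,
\begin{align*}
AC_n(\M,\lambda)&\ge1/2, &&0<\lambda\le c\lambda_n,\\
\tfrac14e^{-Cn\lambda^p}\le AC_n(\M,\lambda)&\le Ce^{-cn\lambda^p}, &&C\lambda_n\le\lambda\le\lambda_0 .
\end{align*}
A sequence of classifiers {\it attains the rate} $n^{-a}$ if there is $K$ such that $\PP\{\Ex_P(\hat f_n)\ge Kn^{-a}\}\le1/8$ for all $n$ and all $P\in\M$.

The exponents that appear below are values of the function $a(r,\gamma)$ given by
\begin{equation}\label{a}
a(r,\gamma)=\frac{\gamma+\alpha}{2\gamma+\alpha(1+r)},
\qquad\text{that is,}\qquad
\frac1{a(r,\gamma)}=2-\frac{\alpha(1-r)}{\alpha+\gamma}.
\end{equation}
It is strictly decreasing in $r\in[0,1)$ and in $\gamma\in[0,1]$. Also, $a(r,0)=1/(1+r)$ and $a(0,1)=1/p$.

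Theorem 2 of \cite{KTTPK} states that if $\F$ has bracketing entropy $O(\eps^{-\rho})$, $\rho<1$, then empirical risk minimization satisfies the bound $Ce^{-cn\lambda^p}$ for $\lambda\ge Cn^{-a(\rho,1)}$. The lower bound in \cite{KTTPK} is proved for a particular class and specially constructed marginals. The authors point out that more is known in regression. There, by DeVore {\it et al.} \cite{DKPT}, the order of the metric entropy determines the $AC$-function of each class under each marginal. We find out what remains true of this statement in classification.

Write $\|\cdot\|$ for the norm of $L_1(\mu)$. Let $\Ent(\eps,\F)$ be the logarithm of the largest size of an $\eps$-separated subset of $\F$, that is, a subset with mutual distances at least $\eps$. Let $\Ent_{[\,]}(\eps,\F)$ be the logarithm of the least number of brackets $\{f:f^-\le f\le f^+\}$ of width $\|f^+-f^-\|\le\eps$ that cover $\F$. Fix $0<\rho<1$ and $\rho\le\bar\rho<\infty$, and put $\theta=\rho/\bar\rho$.

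\smallskip
{\bf Entropy condition.} {\it There are positive constants $B_0,B,\eps_0$ such that}
\begin{equation}\label{H}
\begin{gathered}
\Ent(\eps,\F)\le B\eps^{-\rho},\qquad \Ent_{[\,]}(\eps,\F)\le B\eps^{-\bar\rho},\qquad\forall\eps>0,\\
\Ent(\eps,\F)\ge B_0\eps^{-\rho},\qquad 0<\eps\le\eps_0 .
\end{gathered}
\end{equation}

Our results for pairs $(\F,\mu)$ satisfying (\ref{H}) are the following.
\begin{itemize}
\item[(a)] {\it A lower bound for every pair} (Theorem \ref{th:lower}). We always have
$$
AC_n(\M,\lambda)\ge\tfrac14e^{-Cn\lambda^p}\ \ (\lambda\le\lambda_0),\qquad
AC_n(\M,cn^{-a(\rho,\theta)})\ge\tfrac12 .
$$
For $\bar\rho=\rho$ this matches the upper bound of \cite{KTTPK}, for every class and every marginal.

\item[(b)] {\it The range of critical levels} (Corollary \ref{cor:range}). A pair with critical level $n^{-a}$ exists if and only if
$$
a(\rho,1)\le a\le\min\{a(\rho,\theta),1/p\}.
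$$
If $\theta+\rho(1+\alpha)\le1$, the right end is $1/p$. A class of polynomial entropy can then be learned at the rate given by testing two hypotheses, with no logarithmic loss.

\item[(c)] {\it The loss of empirical risk minimization} (Corollary \ref{cor:erm}). Suppose that $a<1/p$ and
$$
a(\rho,1)<a\le a\big(\rho,\tfrac{1+\theta}2\big).
$$
There is a pair on which the rate $n^{-a}$ is attainable, while no empirical risk minimizer is faster than $n^{-a(\rho,1)}$, over any sieve and with any penalty that ignores the labels. There is no such pair if $a>a(\rho,\frac{1+\theta}2)$.
\end{itemize}
For example, take $\alpha=1$, $\rho=1/4$ and $\bar\rho=1/2$. Theorem 2 of \cite{KTTPK} gives the exponent $4/7$. The true exponents fill the interval $[8/13,2/3]$. If empirical risk minimization does not improve on $8/13$, the minimax exponent can be as large as $7/11$, and no larger.

Note that in (a) an {\it upper} bound on the bracketing entropy gives a {\it lower} bound on the risk. The Margin condition allows very noisy labels only on a small set. A class is therefore hard to learn when many of its rules differ from each other only on one small set, and a narrow bracket supplies such a set.

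Let us compare these statements with earlier work. The rate $n^{-a(\rho,1)}$ is due to Mammen and Tsybakov \cite{MT} and Tsybakov \cite{T04}, who showed that it is optimal for sets with smooth boundaries. The closest predecessor of (a) is due to Massart and N\'ed\'elec \cite{MN}. They found the minimax risk for every class and marginal with $\bar\rho=\rho$ when $h_P$ is bounded below. That setting corresponds to $\alpha=\infty$, where (\ref{a}) does not depend on $\gamma$ and the intervals in (b) and (c) collapse. As in Yang and Barron \cite{YB}, we pass from global to local packings by the pigeonhole principle. Independent events, which we use in the examples, are a classical means of separating the two entropies; see Dudley \cite{Dud}.

Empirical risk minimization is known to lose a power of $n$ in some estimation problems with a divergent entropy integral \cite{BM}, and in aggregation under convex losses \cite{Lec}. In (c) the loss function is binary, the Bayes rule belongs to the class, and the bracketing integral converges if $\bar\rho<1$. For VC classes under the worst marginal, the improvements on empirical risk minimization obtained in \cite{HLZ} and, under the Margin condition, in Hanneke, Wang and Xu \cite{HWX} are logarithmic. Like the method of \cite{HWX}, our classifier compares empirical risks on separate regions of $\X$.

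The paper concerns only a fixed marginal and complexity assumptions on the Bayes rule. We do not treat the assumptions on $\eta_P$ that are also studied in \cite{KTTPK}.

\section{Properties related to the Margin condition}

In what follows, $c$ and $C$ are positive constants that may change from line to line. They depend only on the exponents and constants in the assumptions.

The first lemma is standard, cf. \cite{T04}. Put $c_M=\frac12(2C_M)^{-1/\alpha}$ and
$$
\F_P(\delta)=\{f\in\F:\Ex_P(f)\le\delta\}.
$$

\begin{lemma}\label{lem:margin}
If $P\in\M$, then for every measurable set $V$,
\begin{equation}\label{int}
\int_Vh_P\,d\mu\ge c_M\mu(V)^\ka .
\end{equation}
In particular, $\F_P(\delta)$ has diameter at most $C\delta^{1/\ka}$.
\end{lemma}
\begin{proof}
Define $x$ by $C_Mx^\alpha=\mu(V)/2$. By (\ref{margin}), $h_P>x$ on a part of $V$ of measure at least $\mu(V)/2$, which gives (\ref{int}). For the diameter, take $V=\{f\ne f_P^*\}$.
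\end{proof}

Conversely, (\ref{int}) with $V=\{h_P\le x\}$ gives (\ref{margin}) with another constant. Inequality (\ref{int}) is the form of the condition assumed in Theorem 2 of \cite{KTTPK}.

If $f\in\F$ and $h:\X\to(0,1]$ satisfies (\ref{margin}), then the regression function $\frac12(1+h(2f-1))$ defines a law $P_{f,h}\in\M$. Its Bayes rule is $f$, and $h_{P_{f,h}}=h$.

We use Bernstein's inequality in the following form. Let $Z$ be the centered empirical mean of $(I_{\{f(X)\ne Y\}}-I_{\{g(X)\ne Y\}})I_{\{X\in V\}}$, where $\mu(V\cap\{f\ne g\})\le u$. Then
\begin{equation}\label{bern}
\PP\{|Z|\ge x\}\le2\exp\Big\{-\frac{nx^2}{2(u+x)}\Big\},\qquad x>0.
\end{equation}
Consequently, for any $N$ such variables,
\begin{equation}\label{max}
\EE\max_{j\le N}|Z_j|\le C\Big(\sqrt{\frac{u\log(2N)}n}+\frac{\log(2N)}n\Big).
\end{equation}

\section{Upper bound under complexity assumption on the sets of small excess risk}

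Put $u_n=n^{-1/(1+\rho)}$, let $\mathcal N$ be a maximal $u_n$-separated subset of $\F$, and let
$$
\hat f_{n,1}\in\operatorname{argmin}_{f\in\mathcal N}R_n(f).
$$
The next theorem is a variant, without brackets, of Theorem 2 in \cite{KTTPK}, and it is proved by the same method. Other bounds for minimization over nets are in \cite{T04,Zh}. The general form (\ref{loc}) of the assumption will be needed in Section~\ref{sec:price}.

\begin{theorem}\label{th:net}
Let $\Ent(\eps,\F)\le B\eps^{-\rho}$ for all $\eps>0$. Suppose that for some $r,s\in(0,1)$ and $K\ge1$,
\begin{equation}\label{loc}
\Ent(u,\F_P(\delta))\le K\delta^{-r/\ka}\big(\delta^{1/\ka}/u\big)^s,
\qquad P\in\M,\ u>0,\ 0<\delta\le1 .
\end{equation}
Then
$$
\sup_{P\in\M}\PP\{\Ex_P(\hat f_{n,1})\ge\lambda\}\le e^{1-cn\lambda^p}
\qquad\text{for }\lambda\ge C\max\{n^{-a(r,1)},u_n\}.
$$
Condition (\ref{loc}) always holds with $r=s=\rho$, so the bound is always valid for $\lambda\ge Cn^{-a(\rho,1)}$.
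\end{theorem}

We use Theorem 4.3 of Koltchinskii \cite{Kol}, quoted as Proposition 4 in \cite{KTTPK}. For the finite class $\mathcal N$ it reads as follows. Let $\mathcal N(\delta)=\{f\in\mathcal N:R(f)\le\min_{\mathcal N}R+\delta\}$, let $d(\delta)$ be the $L_1(\mu)$-diameter of this set, and put
$$
\phi(\delta)=\EE\max_{f,g\in\mathcal N(\delta)}|(R_n-R)(f)-(R_n-R)(g)|.
$$
For a function $\psi$, write $\psi^\flat(\delta)=\sup_{x\ge\delta}\psi(x)/x$.

\begin{proposition}\label{prop:kol}
If $\delta,t>0$ and
\begin{equation}\label{V}
\phi^\flat(\delta)+\sqrt{\frac{d^\flat(\delta)\,t}{n\delta}}+\frac t{n\delta}\le\frac14,
\end{equation}
then $\PP\{R(\hat f_{n,1})>\min_{\mathcal N}R+\delta\}\le e^{1-t}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:net}]
Fix $u_n\le\delta\le1$ and put $\mathcal T=\mathcal N\cap\F_P(\delta)$. Let $H_m=K\delta^{-r/\ka}2^{ms}$ and $\ell=\log(2|\mathcal N|)$, so that $\ell\le Cnu_n$. Let $m_*$ be the first $m\ge0$ with $H_m\ge\ell$.

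Let $\mathcal T_{-1}$ be a single point of $\mathcal T$, and let $\mathcal T_{m_*}=\mathcal T$. For $0\le m<m_*$, let $\mathcal T_m$ be a maximal $2^{-m}\delta^{1/\ka}$-separated subset of $\mathcal T$. Link each point of $\mathcal T_m$ to a nearest point of $\mathcal T_{m-1}$. These links have length at most $C2^{-m}\delta^{1/\ka}$, and the logarithm of their number is at most $\min(H_m,\ell)$. Apply (\ref{max}) for each $m$ and sum. Since $0<s<1$, both resulting sums are geometric. Hence the expected oscillation of $R_n-R$ on $\mathcal T$ is at most $C(\delta^{(1-r)/(2\ka)}n^{-1/2}+\ell/n)$. This remains true for $\delta>1$, because then $\F_P(\delta)=\F_P(1)$.

We have $\min_{\mathcal N}\Ex_P\le u_n$, so $\mathcal N(\delta)\subset\F_P(2\delta)$ for $\delta\ge u_n$. For such $\delta$,
$$
\phi(\delta)\le C\big(\delta^{(1-r)/(2\ka)}n^{-1/2}+u_n\big),\qquad d(\delta)\le C\delta^{1/\ka}.
$$
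We may assume $\lambda\le1$. With $\delta=\lambda/2$ and $t=c'n\lambda^p$, the left side of (\ref{V}) is at most
$$
C\Big(\big(n\lambda^{1/a(r,1)}\big)^{-1/2}+u_n/\lambda+\sqrt{c'}+c'\Big).
$$
This is at most $1/4$ for small $c'$ and $\lambda$ in the stated range. Since $u_n+\lambda/2<\lambda$, Proposition \ref{prop:kol} gives the result.
\end{proof}

\section{Upper bound for classes built from independent sets}\label{sec:ex}

The construction depends on $\rho\in(0,1)$ and on two parameters $0<\theta\le\gamma\le1$. Put $\eps_k=2^{-k}$, and choose $k_0\ge1$ with $\sum_{k\ge k_0}4\eps_k^\theta<1$. For $k\ge k_0$ let
$$
D_k=\lceil\eps_k^{-\rho}\rceil,\quad \Sigma_k=\{-1,1\}^{D_k},\quad
v_k=\eps_k^{1+2(\gamma-\theta)/\alpha},\quad q_k=\frac{v_k}{2\eps_k^\theta}\le\frac12 .
$$
The {\it block} $\X_k$ is the disjoint union of three finite sets.
\begin{itemize}
\item[(i)] $G_k=\{x_{k,1},\dots,x_{k,D_k}\}$, where each point has mass $\eps_k/D_k$. For $\sigma\in\Sigma_k$, put $G_{k,\sigma}=\{x_{k,m}:\sigma_m=1\}$.
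\item[(ii)] $W_k$ is a copy of $\{0,1\}^{\Sigma_k}$, carrying $\eps_k$ times the uniform law. Let $W_{k,\sigma}$ be the subset where the coordinate $\sigma$ equals $1$.
\item[(iii)] $S_k$ is another copy of $\{0,1\}^{\Sigma_k}$, carrying $2\eps_k^\theta$ times the product of Bernoulli$(q_k)$ laws. Let $S_{k,\sigma}$ be the subset where the coordinate $\sigma$ equals $1$. It has mass $v_k$.
\end{itemize}
The space $(\X,\mu)$ is the disjoint union of the blocks and of one point carrying the remaining mass. Let $f_{k,\sigma}$ be the indicator of $G_{k,\sigma}\cup W_{k,\sigma}\cup S_{k,\sigma}$, and put
$$
\F_k=\{0\}\cup\{f_{k,\sigma}:\sigma\in\Sigma_k\},\qquad \F=\bigcup_{k\ge k_0}\F_k .
$$
We write $\M_{\theta,\gamma}$ for the resulting class $\M(\F,\mu)$.

The set $W_k$ keeps the rules apart. The sets $S_{k,\sigma}$ are spread out, so that only a few of them can carry very noisy labels. The set $G_k$ is needed only in Section \ref{sec:erm}.

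Since $v_k\le\eps_k$, distinct $f,g\in\F_k$ satisfy
\begin{equation}\label{dist}
\eps_k/2\le\|f-g\|\le4\eps_k .
\end{equation}

\begin{lemma}\label{lem:ent}
The pair $(\F,\mu)$ satisfies (\ref{H}) with $\bar\rho=\rho/\theta$.
\end{lemma}
\begin{proof}
By (\ref{dist}), $\Ent(\eps_k/2,\F)\ge D_k\log2$. An $\eps$-separated set contains at most one rule from the union of the $\F_k$ with $8\eps_k<\eps$, so $\Ent(\eps,\F)\le C\eps^{-\rho}$. Finally, all $\F_j$ with $j>k$ lie in one bracket of width $\sum_{j>k}\mu(\X_j)\le C\eps_k^\theta$, and there are at most $\exp(C\eps_k^{-\rho})$ other rules.
\end{proof}

We now define the classifier. Put
$$
\lambda_n=n^{-a(\rho,\gamma)},\quad \pi_k=\eps_k^{1+\gamma/\alpha},\quad
c_1=4^{-\ka}c_M,\quad z_k=\tfrac14c_1v_k\eps_k^{\theta/\alpha}.
$$
Let $R_{n,k}(f)=n^{-1}\sum_iI_{\{X_i\in S_k,\,f(X_i)\ne Y_i\}}$. Set $\pen(0)=0$ and
$$
\pen(f)=\pi_k\,I\Big\{R_{n,k}(f)>\min_{g\in\F_k}R_{n,k}(g)+2z_k\Big\},\qquad f\in\F_k\setminus\{0\}.
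$$
This penalty depends on the labels. Let $\mathcal K=\{k\ge k_0:\eps_k\ge\lambda_n\}$, and let $\hat f_{n,2}$ minimize $R_n+\pen$ over $\{0\}\cup\bigcup_{k\in\mathcal K}\F_k$.

\begin{theorem}\label{th:ex}
Assume that $\gamma=\theta$ or that $a(\rho,\gamma)<1/p$. Then
$$
\sup_{P\in\M_{\theta,\gamma}}\PP\{\Ex_P(\hat f_{n,2})\ge\lambda\}\le Ce^{-cn\lambda^p}
\qquad\text{for }\lambda\ge Cn^{-a(\rho,\gamma)}.
$$
\end{theorem}

The proof rests on a counting lemma. Fix $P\in\M_{\theta,\gamma}$, and write $f^*=f_P^*$, $h=h_P$ and $g_k=f^*I_{\X_k}$. Then $g_k\in\F_k$. For $f\in\F_k$ put
$$
e_k(f)=R(f)-R(g_k)=\int_{\X_k}h|f-f^*|\,d\mu,\qquad e_k'(f)=\int_{S_k}h|f-f^*|\,d\mu .
$$
Enumerate $\F_k\setminus\{0,g_k\}$ as $f_k^{(1)},f_k^{(2)},\dots$ in nondecreasing order of $e_k'$. Let $J_k=\lfloor1/q_k\rfloor$.

\begin{lemma}\label{lem:count}
For $j\le J_k$ we have $e_k'(f_k^{(j)})\ge c_1v_k(jv_k)^{1/\alpha}$. For $j\ge J_k$ we have $e_k'(f_k^{(j)})\ge4z_k$.
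\end{lemma}
\begin{proof}
Let $j\le J_k$. Let $V$ be the part of $S_k$ where $g_k=0$ and at least one of $f_k^{(1)},\dots,f_k^{(j)}$ equals $1$. By independence, and since $jq_k\le1$,
$$
\mu(V)\ge2\eps_k^\theta(1-q_k)\big(1-(1-q_k)^j\big)\ge2\eps_k^\theta\cdot\frac12\cdot\frac{jq_k}2=\frac{jv_k}4 .
$$
Lemma \ref{lem:margin} now gives
$$
j\,e_k'(f_k^{(j)})\ge\sum_{i\le j}e_k'(f_k^{(i)})\ge\int_Vh\,d\mu\ge c_1(jv_k)^\ka .
$$
This is the first claim. The second follows by monotonicity in $j$, because $J_kv_k\ge\eps_k^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
Write $a=a(\rho,\gamma)$. Let $A\lambda_n\le\lambda\le1$, where $A\ge1$ is a large constant. It suffices to show that $\Ex_P(\hat f_{n,2})\le6\lambda$ outside an event of probability $Ce^{-cn\lambda^p}$. We may assume $n\lambda^p\ge1$. We first show that, outside such an event,
\begin{equation}\label{good}
\pen(g_k)\le\lambda,\qquad R_n(f)+\pen(f)-R_n(g_k)\ge\tfrac12e_k(f)-\lambda
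\end{equation}
for all $k\in\mathcal K$ and $f\in\F_k$. Put
\begin{align*}
Z_k(f)&=R_n(f)-R_n(g_k)-e_k(f),\\
Z_k'(f)&=R_{n,k}(f)-R_{n,k}(g_k)-e_k'(f).
\end{align*}
Call a block {\it large} if $\pi_k>\lambda$.

\smallskip
{\it Step 1: bounds that are uniform over a block.} For $k\in\mathcal K$ let $t_k=\max(\pi_k,\lambda)$ and $Q_k=\min(t_k^2/\eps_k,\,t_k)$. We claim that
\begin{equation}\label{Q}
Q_k\ge\lambda^p,\qquad nQ_k\ge A\eps_k^{-\rho}.
\end{equation}
Indeed, $\eps_k\le t_k^{\alpha/(\alpha+\gamma)}\le t_k^{1/\ka}$, which gives the first inequality. By (\ref{a}), it also gives $nt_k^2/\eps_k^{1-\rho}\ge nt_k^{1/a}\ge A$. Finally, $a\le1/(1+\rho)$ implies $nt_k\ge An\lambda_n\ge A\lambda_n^{-\rho}\ge A\eps_k^{-\rho}$.

Consider the inequalities
\begin{align}
\max_{f\in\F_k}|Z_k(f)|&\le t_k\qquad\text{for all }k\in\mathcal K,\label{e1}\\
\max_{f\in\F_k}|Z_k'(f)|&\le z_k\qquad\text{for all large blocks}.\label{e2}
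\end{align}
Apply (\ref{bern}) with $u=4\eps_k$ for (\ref{e1}) and with $u=2v_k$ for (\ref{e2}). On a large block, $z_k\le v_k$ and $z_k^2/v_k=c\pi_k^2/\eps_k=cQ_k$. Since $\log|\F_k|\le4\eps_k^{-\rho}$, the probability that (\ref{e1}) or (\ref{e2}) fails is at most
$$
\sum_{k\in\mathcal K}4\exp\{4\eps_k^{-\rho}-cnQ_k\}
\le4e^{-cn\lambda^p/2}\sum_{k\ge k_0}\exp\{-\eps_k^{-\rho}\}.
$$
Here we used (\ref{Q}) with $A$ large enough.

On a block that is not large, (\ref{e1}) implies (\ref{good}). On a large block, (\ref{e2}) gives $R_{n,k}(g_k)\le\min_{\F_k}R_{n,k}+z_k$, so $\pen(g_k)=0$. If $f=f_k^{(j)}$ with $j\ge J_k$, then Lemma \ref{lem:count} and (\ref{e2}) give $R_{n,k}(f)\ge R_{n,k}(g_k)+3z_k$. Hence $\pen(f)=\pi_k=t_k$, and (\ref{e1}) implies (\ref{good}) for this $f$.

\smallskip
{\it Step 2: the remaining rules.} In each large block it remains to treat $f=f_k^{(j)}$ with $j<J_k$, and $f=0$ if $g_k\ne0$. For these it is enough that $|Z_k(f)|\le e_k(f)/2+\lambda$. Since $e_k(f)\le4\eps_k$ and $\lambda\le\eps_k$, this fails with probability at most
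\begin{equation}\label{one}
2\exp\{-cn(e_k(f)+\lambda)^2/\eps_k\}.
\end{equation}
Suppose that $e_k(f)\ge c\,i^{1/\alpha}\eps_k^\ka$ for some $i\ge1$, and put $y_k=\eps_k\lambda^{-1/\ka}$. Then
\begin{equation}\label{Mki}
\frac{(e_k(f)+\lambda)^2}{\eps_k}\ge c\lambda^p\,\frac{(1+i^{1/\alpha}y_k^\ka)^2}{y_k}
\ge c\lambda^pM_{k,i},
\end{equation}
where $M_{k,i}=\max\{y_k^{-1},\,i^{1/(1+\alpha)},\,y_k\}\ge1$. The last step uses $(1+x)^2\ge x^\beta$ for $\beta=0$, $1/\ka$ and $2/\ka$. By (\ref{dist}) and Lemma \ref{lem:margin}, the choice $i=1$ is always allowed.

If $ap<1$, take $i=1$. The number of remaining rules is at most $\sum_{k\in\mathcal K}J_k\le n^C$, while $n\lambda^p\ge n^{1-ap}$. So the bounds (\ref{one}) add up to at most $Ce^{-cn\lambda^p}$.

If $\gamma=\theta$, then $v_k=\eps_k$, and Lemma \ref{lem:count} allows $i=j$ for $f_k^{(j)}$. Since $n\lambda^p\ge1$, the bounds (\ref{one}) add up to at most
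$$
4e^{-cn\lambda^p/2}\sum_k\sum_{j\ge1}e^{-cM_{k,j}/2}.
$$
The double sum is bounded uniformly in $\lambda$, because $(y_k)$ is a geometric progression with ratio $1/2$. This proves (\ref{good}).

\smallskip
{\it Step 3: conclusion.} Assume (\ref{good}), and write $\hat f=\hat f_{n,2}$.

Suppose first that $g_k=0$ for all $k\in\mathcal K$. Then $\Ex_P(0)\le4\lambda_n$ by (\ref{dist}). If $\hat f\ne0$, say $\hat f\in\F_k$, then comparing $\hat f$ with $0$ in (\ref{good}) gives $e_k(\hat f)\le2\lambda$. Thus $\Ex_P(\hat f)=e_k(\hat f)+\Ex_P(0)\le6\lambda$.

Otherwise $f^*=g_l$ for some $l\in\mathcal K$, and
$$
R_n(\hat f)+\pen(\hat f)-R_n(f^*)\le\pen(f^*)\le\lambda .
$$
If $\hat f\in\F_l$, then (\ref{good}) gives $\Ex_P(\hat f)\le4\lambda$. If $\hat f\in\F_k$ with $k\ne l$, then $g_k=0$. Add the inequalities (\ref{good}) for $\hat f$ in block $k$ and for $0$ in block $l$. This gives $\Ex_P(\hat f)=e_k(\hat f)+e_l(0)\le6\lambda$.
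\end{proof}

\section{Minimax lower bounds}

\subsection{A general inequality}

We use the inequalities of Fano and of Bretagnolle and Huber (see \cite{Tbook}, Chapter 2). Suppose that $N\ge2$ laws $P_i$ have mutual Kullback--Leibler divergences at most $\chi$, and that the events $A_i$ are disjoint. Then
\begin{equation}\label{fano}
\max_{i}P_i^{\otimes n}(A_i^c)\ge\max\Big\{1-\frac{n\chi+\log2}{\log N},\ \frac14e^{-n\chi}\Big\}.
\end{equation}

\begin{proposition}\label{prop:gen}
Let $0<t\le\tau\le1/2$ and $N\ge2$. Let $f_1,\dots,f_N\in\F$ coincide outside a set $U$ with $\mu(U)\le\tau^\alpha$, and let $0<u\le\|f_i-f_j\|\le Au$ for $i\ne j$. Then $AC_n(\M,ut/2)$ is at least the right side of (\ref{fano}) in each of the following cases:
\begin{itemize}
\item[(i)] $t=\tau$ and $\chi=4Aut^2$;
\item[(ii)] all $f_i$ belong to $\F_P(\delta)$ for some $P\in\M$, and $\chi=4Aut^2+8\delta\tau$.
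\end{itemize}
\end{proposition}
\begin{proof}
Put $h=1$ outside $U$. On $U$, put $h=\tau$ in case (i) and $h=\min\{\tau,\max(h_P,t)\}$ in case (ii). For $x<\tau$, the set $\{h\le x\}$ is empty in case (i) and lies in $\{h_P\le x\}$ in case (ii). For $\tau\le x<1$, it equals $U$. Hence $h$ satisfies (\ref{margin}), and $P_i=P_{f_i,h}$ belongs to $\M$.

Since $h\le1/2$ on $U$, the divergence between $P_i$ and $P_j$ is
$$
\int_{\{f_i\ne f_j\}}h\log\frac{1+h}{1-h}\,d\mu\le4\int_{\{f_i\ne f_j\}}h^2\,d\mu\le\chi .
$$
In case (ii), the last step uses $h^2\le t^2+\tau h_P$ on $U$ and $\int_{\{f_i\ne f_j\}}h_P\,d\mu\le2\delta$.

Finally, $h\ge t$, so $\Ex_{P_i}(f)+\Ex_{P_j}(f)\ge ut$ for every rule $f$ and all $i\ne j$. The events $A_i=\{\Ex_{P_i}(\hat f_n)<ut/2\}$ are therefore disjoint, and (\ref{fano}) applies.
\end{proof}

Brackets enter through the following observation. Finitely many rules lying in a bracket of width $w$ coincide outside a set of measure at most $w$, since $f^+-f^-\ge1$ wherever two of them differ.

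\subsection{Minimax lower bound for every class and marginal}

\begin{theorem}\label{th:lower}
Let $(\F,\mu)$ be any pair satisfying (\ref{H}). Then there is $\lambda_0>0$ such that, for all $n$,
\begin{align*}
AC_n(\M,\lambda)&\ge1/2, &&0<\lambda\le cn^{-a(\rho,\theta)},\\
AC_n(\M,\lambda)&\ge\tfrac14e^{-Cn\lambda^p}, &&0<\lambda\le\lambda_0 .
\end{align*}
\end{theorem}
\begin{proof}
Let $u>0$ be smaller than a suitable constant, and put
$$
A=2(4B/B_0)^{1/\rho},\qquad w=(4B/B_0)^{1/\bar\rho}u^\theta .
$$
By (\ref{H}), $\F$ is covered by at most $\exp(B_0u^{-\rho}/4)$ balls of radius $Au/2$. It is also covered by at most this many brackets of width $w$, and it contains at least $\exp(B_0u^{-\rho})$ rules that are $u$-separated. Hence $N\ge\exp(B_0u^{-\rho}/2)$ of these rules lie in one ball and in one bracket.

Apply Proposition \ref{prop:gen}(i) to them with $\tau=w^{1/\alpha}$. The level $\lambda=u\tau/2$ is a constant multiple of $u^{1+\theta/\alpha}$, so it takes every sufficiently small positive value. Moreover, $\log2/\log N\le1/4$ and
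$$
\frac{n\chi}{\log N}\le Cnu^{1+\rho+2\theta/\alpha}\le Cn\lambda^{1/a(\rho,\theta)}.
$$
This proves the first bound.

For the second bound, keep only two of the rules. Apply Proposition \ref{prop:gen}(i) with $U=\{f_1\ne f_2\}$ and $\tau=(Au)^{1/\alpha}$. Now $\lambda=u\tau/2$ is a constant multiple of $u^\ka$, and $\chi\le Cu^{2\ka-1}\le C\lambda^p$.
\end{proof}

\begin{corollary}\label{cor:range}
A pair that satisfies (\ref{H}) and has critical level $n^{-a}$ exists if and only if
$$
a(\rho,1)\le a\le\min\{a(\rho,\theta),1/p\}.
$$
If $\bar\rho=\rho$, every pair satisfying (\ref{H}) has critical level $n^{-a(\rho,1)}$.
\end{corollary}
\begin{proof}
As usual, a critical level is understood to be one above which the upper bound is not vacuous, so that the rate $\lambda_n$ is attained. By Theorem~\ref{th:lower}, a rate $n^{-a}$ with $a>\min\{a(\rho,\theta),1/p\}$ is never attained. By Theorem~\ref{th:net}, the rate $n^{-a(\rho,1)}$ always is. This proves necessity. The same two theorems give the last claim.

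Conversely, let $a$ lie in the interval, and choose $\theta'\in[\theta,1]$ with $a(\rho,\theta')=a$. By Lemma \ref{lem:ent}, the pair defining $\M_{\theta',\theta'}$ satisfies (\ref{H}) with bracketing exponent $\rho/\theta'\le\bar\rho$, and hence also with $\bar\rho$. Theorems \ref{th:ex} and \ref{th:lower}, applied with $\theta'$, show that its critical level is $n^{-a}$.
\end{proof}

\subsection{Lower bound for empirical risk minimization}\label{sec:erm}

Call $\hat f_n$ a {\it penalized empirical risk minimizer} if it minimizes $R_n(f)+\Pen(f)$ over all rules $f$, and the minimum is finite. Here $\Pen$ takes values in $(-\infty,+\infty]$. It may depend on $n$, on $\M$ and on $X_1,\dots,X_n$, but not on the labels. Ties may be broken in any way. Infinite penalties give minimization over an arbitrary sieve, which need not lie in $\F$. In particular, $\hat f_{n,1}$ and both classifiers of \cite{KTTPK} are of this form.

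\begin{theorem}\label{th:erm}
Let $(1+\theta)/2\le\gamma\le1$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every penalized empirical risk minimizer $\hat f_n$,
$$
\sup_{P\in\M_{\theta,\gamma}}\PP\{\Ex_P(\hat f_n)\ge cn^{-a(\rho,1)}\}\ge1/4 .
$$
\end{theorem}

The labels on $S_k$ identify the Bayes rule, but the informative ones are too few to change the empirical risk appreciably. The proof makes this precise by a coupling with a sample that carries no information.

\begin{proof}
We work in one block, chosen at the end, and omit its index $k$. Put $\tau_1=(2\eps)^{1/\alpha}$ and $\tau_2=(4\eps^\theta)^{1/\alpha}$. Let $h=\tau_1$ on $G\cup W$, $h=\tau_2$ on $S$, and $h=1$ elsewhere. Then $h$ satisfies (\ref{margin}). Let $\eta_\sigma$ be the regression function of $P_\sigma=P_{f_\sigma,h}$. Also define $\eta^0=1/2$ on $G\cup W$, $\eta^0=(1-\tau_2)/2$ on $S$, and $\eta^0=0$ elsewhere.

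\smallskip
{\it Step 1: coupling.} Take $\sigma$ uniform on $\Sigma$, $X_i$ with law $\mu$, and $V_i$ uniform on $[0,1]$, all independent. Set
$$
Y_i=I_{\{V_i\le\eta_\sigma(X_i)\}},\qquad Y_i^0=I_{\{V_i\le\eta^0(X_i)\}},\qquad
\Delta=\frac1n\sum_i|Y_i-Y_i^0| .
$$
The sample $(X_i,Y_i^0)_{i\le n}$ is independent of $\sigma$. Since $2\gamma-\theta\ge1$, there is a constant $C_0$ such that
$$
\EE\Delta=\eps\tau_1+v\tau_2\le C_0\eps^\ka .
$$
Let $L(f)$ be the criterion $R_n(f)+\Pen(f)$ computed with the labels $Y_i^0$. It differs from the true criterion by at most $\Delta$, so
\begin{equation}\label{approx}
L(\hat f_n)\le\inf L+2\Delta .
\end{equation}

{\it Step 2: symmetry.} Define vectors $\xi$ and $\sg f$ in $\mathbb R^D$ by
$$
\xi_m=\frac1n\sum_i(2Y_i^0-1)I_{\{X_i=x_m\}},\qquad(\sg f)_m=2f(x_m)-1 .
$$
Then $L(f)=\Phi(f)-\frac12\langle\xi,\sg f\rangle$, where $\Phi$ depends only on the $X_i$ and on the labels $Y_i^0$ with $X_i\notin G$.

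Put $\beta=2^{-16}$. Say that $f$ is {\it close} to $\omega\in\Sigma$ if $\sg f$ and $\omega$ differ in at most $\beta D$ coordinates. In this case
\begin{equation}\label{close}
|\langle\xi,\sg f-\omega\rangle|\le2\sqrt{\beta D}\,|\xi|_2 .
\end{equation}
Let $\psi(\omega)$ be the infimum of $\Phi$ over the rules close to $\omega$. Let $\zeta\in\Sigma$ be the vector of signs of $\xi$, with zero coordinates resolved by fair coins.

Condition on the $X_i$ and on the labels $Y_i^0$ outside $G$. Then $\psi$ is fixed, while $\zeta$ and $\sigma$ are independent and uniform. Therefore
\begin{equation}\label{half}
\PP\{\psi(\zeta)\le\psi(\sigma)\}\ge1/2 .
\end{equation}
If $\hat f_n$ is close to $\sigma$, then (\ref{approx}) and (\ref{close}) give
$$
\psi(\sigma)-\tfrac12\langle\xi,\sigma\rangle-\sqrt{\beta D}\,|\xi|_2\le L(\hat f_n)
\le\psi(\zeta)-\tfrac12|\xi|_1+\sqrt{\beta D}\,|\xi|_2+2\Delta .
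$$
If, in addition, $\psi(\zeta)\le\psi(\sigma)$, then both values are finite, and we obtain
\begin{equation}\label{rare}
|\xi|_1\le|\langle\xi,\sigma\rangle|+4\sqrt{\beta D}\,|\xi|_2+4\Delta .
\end{equation}
This event does not involve the penalty.

\smallskip
{\it Step 3: the event (\ref{rare}) is unlikely.} Put $T=\sqrt{\eps D/n}$, and assume that $n\eps\ge D$. We have $\EE\langle\xi,\sigma\rangle^2=\EE|\xi|_2^2=\eps/n$. So the right side of (\ref{rare}) has mean at most $T(D^{-1/2}+4\sqrt\beta)+4C_0\eps^\ka$.

For the left side, $\EE\xi_m^2=\eps/(nD)$, and $n\eps\ge D$ gives $\EE\xi_m^4\le4(\EE\xi_m^2)^2$. By H\"older's inequality, $\EE|\xi_m|\ge\frac12(\EE\xi_m^2)^{1/2}$, and so $\EE|\xi|_1\ge T/2$. Removing the $i$th observation changes $|\xi|_1$ by at most $I_{\{X_i\in G\}}/n$. The Efron--Stein inequality thus gives $\operatorname{Var}|\xi|_1\le\eps/n=T^2/D$.

Compare both sides of (\ref{rare}) with $T/4$. By the inequalities of Chebyshev and Markov, (\ref{rare}) has probability at most
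\begin{equation}\label{prob}
\frac{16}D+\frac4{\sqrt D}+16\sqrt\beta+\frac{16C_0\eps^\ka}T .
\end{equation}
Now choose the first $k\ge k_0$ with $2^8C_0\eps_k^\ka\le(\eps_k^{1-\rho}/n)^{1/2}$. Each of the last two terms in (\ref{prob}) is then at most $1/16$. Also $\eps\asymp n^{-1/(2\ka-1+\rho)}$, so $D\to\infty$ and, since $\ka>1$, $n\eps/D\to\infty$. Hence (\ref{prob}) is at most $1/4$ for large $n$.

Together with (\ref{half}), this shows that with probability at least $1/4$ the rule $\hat f_n$ is not close to $\sigma$. In that case
$$
\Ex_{P_\sigma}(\hat f_n)\ge\beta\eps\tau_1\ge cn^{-\ka/(2\ka-1+\rho)}=cn^{-a(\rho,1)}.
$$
The probability bound holds on average over $\sigma$, and hence for some $\sigma$.
\end{proof}

\subsection{Application to the largest loss of empirical risk minimization}\label{sec:price}

We now use Proposition \ref{prop:gen} in the opposite direction. The existence of a fast classifier bounds the entropy of every set $\F_P(\delta)$, and this in turn bounds the risk of $\hat f_{n,1}$.

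\begin{theorem}\label{th:price}
Let $(\F,\mu)$ satisfy (\ref{H}), and let $0<r\le\rho$. Suppose that some sequence of classifiers attains on $\M$ the rate $n^{-a}$ with
$$
a=a\Big(r,\frac{1+r/\bar\rho}2\Big).
$$
Then
$$
\sup_{P\in\M}\PP\{\Ex_P(\hat f_{n,1})\ge\lambda\}\le e^{1-cn\lambda^p}
\qquad\text{for }\lambda\ge Cn^{-a(r,1)}.
$$
\end{theorem}
\begin{proof}
Put
$$
b=1-\frac1{2a}=\frac{\alpha(1-r)}{2\alpha+1+r/\bar\rho},\qquad
\nu=1+\frac b{\alpha\bar\rho},\qquad s=\frac{1-b}\nu\in(0,1).
$$
A direct calculation gives $1-b-\ka b=r\nu$, that is, $b/\nu=(s-r)/\ka$. We verify (\ref{loc}) with these $r$ and $s$.

Fix $P\in\M$ and $0<\delta\le1$. Consider $N\ge2$ rules in $\F_P(\delta)$ with mutual distances in $[u,4u]$, and put $\Lambda=\log N$. We claim that
\begin{equation}\label{Lam}
\Lambda\le C(\delta^bu^{b-1})^{1/\nu}=C\delta^{-r/\ka}\big(\delta^{1/\ka}/u\big)^s .
\end{equation}
By Lemma \ref{lem:margin}, $u\le C\delta^{1/\ka}$. So we may assume that $\Lambda$ exceeds any given constant.

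Put $w=(2B/\Lambda)^{1/\bar\rho}$ and $\tau=w^{1/\alpha}$, so that $\tau\le1/2$. By (\ref{H}), at least $e^{\Lambda/2}$ of our rules lie in one bracket of width $w$. Apply Proposition \ref{prop:gen} to them with $A=4$ and
$$
t=\min\big\{\tau,\sqrt{\delta\tau/u}\big\},
$$
using case (i) if $t=\tau$ and case (ii) otherwise. In both cases $\chi\le24ut^2$. For the sample size $m=\lfloor\Lambda/(192ut^2)\rfloor\ge1$, this gives $AC_m(\M,ut/2)\ge1/2$.

Since the rate $n^{-a}$ is attained, it follows that $ut\le Cm^{-a}$. Therefore
$$
\Lambda\le Cut^2(ut)^{-1/a}=Cu^{2b-1}t^{2b}\le Cu^{b-1}\delta^b\tau^b
\le Cu^{b-1}\delta^b\Lambda^{1-\nu}.
$$
This proves (\ref{Lam}).

Cover $\F_P(\delta)$ by the balls of radius $2u$ centered at the points of a maximal $2u$-separated subset. We see that $\Ent(u,\F_P(\delta))-\Ent(2u,\F_P(\delta))$ is at most the right side of (\ref{Lam}). Summing over the scales $u,2u,4u,\dots$ gives (\ref{loc}).

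Finally, Theorem \ref{th:lower} forces $a\le a(\rho,\theta)\le1/(1+\rho)$, and $a(r,1)\le a$. Thus $u_n\le n^{-a(r,1)}$, and Theorem \ref{th:net} completes the proof.
\end{proof}

\begin{corollary}\label{cor:erm}
Let $\theta<1$, and put $a_*=\min\{a(\rho,\frac{1+\theta}2),1/p\}$, so that $a_*>a(\rho,1)$.
\begin{itemize}
\item[(i)] Let $a(\rho,1)<a\le a_*$ and $a<1/p$. There is a pair satisfying (\ref{H}) on which the rate $n^{-a}$ is attainable, while no sequence of penalized empirical risk minimizers attains a rate $n^{-a'}$ with $a'>a(\rho,1)$.
\item[(ii)] There is no such pair for $a>a_*$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), choose $\gamma\in[\frac{1+\theta}2,1)$ with $a(\rho,\gamma)=a$. Apply Lemma \ref{lem:ent} and Theorems \ref{th:ex} and \ref{th:erm} to $\M_{\theta,\gamma}$.

For (ii), suppose that $n^{-a}$ is attainable with $a>a_*$. Theorem \ref{th:lower} gives $a\le1/p$, so $a>a(\rho,\frac{1+\theta}2)$. By continuity, the hypothesis of Theorem \ref{th:price} holds for some $r<\rho$. Then $\hat f_{n,1}$ attains the rate $n^{-a(r,1)}$, and $a(r,1)>a(\rho,1)$.
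\end{proof}

To summarize, suppose that the two entropies have the same order. Then the bound in Theorem 2 of \cite{KTTPK} cannot be improved, beyond its constants, for any class or any marginal. When the orders differ, the critical level can be lowered, and Corollary \ref{cor:range} gives all its possible powers. Corollary \ref{cor:erm} shows how much of this gain empirical risk minimization can miss entirely. It leaves undecided only the endpoint $a=a_*$ in the case $a_*=1/p$.

\end{document}
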